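# The discontinuous leverage effect under noise: Infinite jump activity and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discontinuous leverage effect is the sum of the products of simultaneous jumps in a log price and its squared volatility. Under market microstructure noise, central limit theorems are known when only finitely many jumps enter this sum, at rates slower than $n^{1/8}$. We prove a feasible central limit theorem for the whole sum at the exact rate $n^{1/8}$, for price jumps of activity $r<1$ and volatility jumps of arbitrary activity. This rate is optimal, and no estimator attains it uniformly when $r>1$. We also determine the minimax exponent for $1\le r\le4/3$. It equals $(2-r)/8$ up to $r=8/7$ and $(2-r)/(7r)$ afterwards.

*Keywords:* cojumps, high-frequency data, market microstructure, minimax rate, stable convergence

## 1. Introduction

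The covariation between a log price $X$ and its squared volatility $c=\sigma^2$ has a continuous part and a jump part. The latter,
$$D=\sum_{s\le1}\Delta X_s\,\Delta c_s ,$$
is the discontinuous leverage effect (DLE). Bandi and Renò (2016) discuss its role in risk premia. It is hard to estimate because volatility is latent, prices are noisy, and small jumps resemble Brownian motion.

For observations without noise, Jacod and Todorov (2010) and Aït-Sahalia et al. (2017) provide limit theory for cojump statistics. Bibinger and Winkelmann (2016) test for cojumps under noise. The closest work to ours is Bibinger, Neely and Winkelmann (2017), henceforth BNW. From $n$ noisy prices they obtain central limit theorems at rates $n^{\beta/2}$, $\beta<1/4$. They require that price jumps have finite activity, or that only jumps above a fixed size are counted. They leave open whether a distribution theory exists when infinitely many small jumps contribute.

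More recent results concern continuous leverage. Xiong, Chen and Wang (2026) estimate it at rate $n^{1/8}$ under dependent noise, removing price jumps of activity $r<1$. Liu (2026) finds its minimax rate $n^{-1/4}\vee n^{-(2-r)/4}$ for continuous volatility and no noise. We know of no minimax results for the DLE.

We make two contributions. First, we answer the question of BNW with a feasible central limit theorem for $D$ under infinite activity. Its rate $n^{1/8}$ also improves on their rates for finite activity and for large jumps. Second, we show that the minimax error is $n^{-\kappa(r)+o(1)}$, where
$$
\kappa(r)=\begin{cases}1/8,&0\le r\le1,\\ (2-r)/8,&1\le r\le 8/7,\\ (2-r)/(7r),&8/7\le r\le4/3.\end{cases}\tag{1}
$$
The first two regimes correspond to Liu's rate with $\sqrt n$ in place of $n$. The third arises because the direction of a price jump can carry information about the volatility just before it. Attaining (1) leads us to volatility estimators whose bandwidth depends on the size of the adjacent price jump.

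Section 2 sets out the model. Section 3 gives the estimators and results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Statistical model and assumptions

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ let
$$
\begin{aligned}
X_t&=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta(s,z)\,(\mu-\nu)(ds,dz),\\
c_t&=c_0+A_t+\int_0^t\tilde\sigma_s\cdot d\mathbf W_s+\int_0^t\!\!\int\tilde\delta(s,z)\,(\mu-\nu)(ds,dz).
\end{aligned}
$$
Here $\mathbf W=(W,W')$ is a planar Brownian motion, and $\mu$ is a Poisson measure with compensator $\nu=ds\otimes\lambda(dz)$. The functions $\delta,\tilde\delta$ are predictable. We observe
$$Y_l=X_{l/n}+\epsilon_l,\qquad l=0,\dots,n.$$
Let $\Lambda$ be a constant.

**Assumption 1.** We have $|b|,|\tilde\sigma|\le\Lambda$ and $\Lambda^{-1}\le c\le\Lambda$. The process $A$ is adapted, and $|A_t-A_s|\le\Lambda|t-s|^\alpha$ for some $\alpha\in(1/2,1]$.

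**Assumption 2.** There are deterministic functions $\gamma,\tilde\gamma\le\Lambda$ with $|\delta(s,z)|\le\gamma(z)$, $|\tilde\delta(s,z)|\le\tilde\gamma(z)$ and
$$\int(\gamma^r+\tilde\gamma^q)\,d\lambda\le\Lambda,$$
where $r\in[0,2)$, $q\in(1,2]$ and $0^0=0$.

**Assumption 3.** The noise is centered, $R$-dependent and independent of $\mathcal F$. For some $p>4$, $\mathbb E|\epsilon_l|^p\le\Lambda$.

The next assumption is used only for limit distributions.

**Assumption 4.** The process $\tilde\sigma$ is càdlàg. For a continuous function $\eta$, we have $\sum_{|j|\le R}\operatorname{Cov}(\epsilon_l,\epsilon_{l+j})-\eta^2_{l/n}\to0$ uniformly in $R\le l\le n-R$.

**Remark 1.** The choice $q=2$ leaves the activity of volatility jumps unrestricted. The term $A$ accommodates a drift and long-memory components. This is the volatility model of Remark 1 in BNW. Their assumptions also allow volatility specified only through moment bounds, and smoothly varying sampling intervals, which we do not treat. By localization (Jacod and Protter, 2012, Section 4.4.1), our limit distributions extend to locally bounded coefficients.

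For minimax statements, fix $\alpha$, $R$, $p>14/3$ and a sufficiently large $\Lambda$. Let $\mathcal P_r$ be the class of all models satisfying Assumptions 1–3 with $q=2$.

## 3. Inference on the discontinuous leverage effect

As in Aït-Sahalia et al. (2017), we multiply large returns by estimated changes of spot volatility. Throughout, $\theta,\vartheta>0$ and $\varepsilon\in(0,1/8)$ are tuning constants.

### 3.1. Price jumps

For a block length $k$, define
$$
P^k_l=\frac1{k-R}\sum_{j=1}^{k-R}Y_{l+j},\qquad \bar Y^k_l=P^k_l-P^k_{l-k},\qquad \tilde Y^k_l=P^k_{l+k}-P^k_{l-2k}.
$$
These are pre-averaged returns; see Podolskij and Vetter (2009) and Lee and Mykland (2012). Dropping $R$ observations makes the noise in different blocks independent.

Put $k_0=\lceil\theta\sqrt n\rceil$, $h_0=k_0/n$, $t_i=ih_0$ and $U_i=\bar Y^{k_0}_{ik_0}$. For $a\ge0$, let
$$
\psi_i=U_i\,\mathbf 1\big\{|U_i|>n^{\varepsilon-1/4},\ |\tilde Y^{k_0}_{ik_0}|\ge a\big\}.
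$$
Averaging spreads a jump over two consecutive $U_i$, the pulverisation studied by Mykland and Zhang (2016). The two weights sum to one and $D$ is linear in the price jumps. We therefore need not locate a jump within its block.

### 3.2. Spot volatility

With $m=\lceil\vartheta\sqrt{n/k}\rceil$ and $w=(m+3)k$, set
$$
\hat c^k_l=\frac n{mk}\sum_{j=2}^{m+1}\bar Y^k_{l+jk}\tilde Y^k_{l+jk}\,\mathbf 1\big\{|\bar Y^k_{l+jk}|\vee|\tilde Y^k_{l+jk}|\le n^\varepsilon k^{-1/2}\big\}.\tag{2}
$$
This is a truncated version of the estimator of Zhou (1996), applied to block means in the window $(l,l+w]$. Xiong et al. (2026) use related products. The two factors share no noise, so no bias correction is needed. For rate-optimal limit theory at a fixed time, see Figueroa-López and Wu (2020).

We estimate the volatility change $\Delta_ic=c_{t_{i+1}}-c_{t_{i-1}}$ by
$$\hat\Delta^k_i=\hat c^k_{(i+1)k_0}-\hat c^k_{(i-1)k_0-w}.$$

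### 3.3. Central limit theorem

Let $D(a)=\sum_{s\le1}\Delta X_s\Delta c_s\mathbf 1\{|\Delta X_s|>a\}$, so that $D(0)=D$. Sums over $i$ run over $t_i\in[n^{-1/5},1-n^{-1/5}]$. Our estimator is
$$\hat D(a)=\sum_i\psi_i\,\hat\Delta_i^{k_0}.$$

To estimate its variance we compare neighboring spot estimates, in the spirit of Mykland and Zhang (2017). With $M=\lceil\log n\rceil$, put
$$
\hat s_{i\pm}=\frac{\sqrt\pi\,n^{1/8}}{2M}\sum_{j=0}^{M-1}\big|\hat c^{k_0}_{l_j^\pm+w}-\hat c^{k_0}_{l_j^\pm}\big|,
$$
where $l_j^+=(i+1)k_0+2jw$ and $l_j^-=(i-1)k_0-2(j+1)w$. Then set
$$
\hat{\mathcal V}(a)=\sum_i(\phi_i^2+2\phi_i\phi_{i+1}),\qquad \phi_i=|\psi_i|(\hat s_{i-}^2+\hat s_{i+}^2)^{1/2}.
$$
Write $\bar r=r\vee1$ and $\iota=r(1-1/q)$.

**Proposition 3.1.** *Suppose Assumptions 1–4 hold, together with one of the following conditions:*

*(a) $a=0$, $r\le1$, $(r,q)\ne(1,2)$ and $\varepsilon<(1-2\iota)/16$;*

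*(b) $a>0$, $r<3/2$, $\varepsilon<(3-2\bar r)/16$, and almost surely no price jump has absolute size $a$.*

*Then, $\mathcal F$-stably in law,*
$$
n^{1/8}\big(\hat D(a)-D(a)\big)\longrightarrow MN\big(0,\mathcal V(a)\big),\qquad 
\mathcal V(a)=\sum_{s\le1}(\Delta X_s)^2(\Phi_{s-}+\Phi_s)\mathbf 1\{|\Delta X_s|>a\},
$$
*where $MN$ denotes a mixed normal law and*
$$
\Phi_t=\frac{\sqrt\theta}{\vartheta}\Big(\frac{44}9c_t^2+\frac{16\,c_t\eta_t^2}{3\theta^2}+\frac{8\eta_t^4}{\theta^4}\Big)+\frac{\vartheta\sqrt\theta}3|\tilde\sigma_t|^2 .
$$
*Moreover, $\hat{\mathcal V}(a)\to\mathcal V(a)$ in probability. If $r<1$ and $\varepsilon<(1-r)/16$, then $\hat D(0)-D=O_{\mathbb P}(n^{-1/8})$ uniformly over $\mathcal P_r$.*

On the event that some price jump exceeds $a$ in absolute size, it follows that
$$n^{1/8}\big(\hat D(a)-D(a)\big)\big/\hat{\mathcal V}(a)^{1/2}\longrightarrow N(0,1).$$
This gives confidence intervals and a consistent test of $D(a)=0$. Case (a) covers the untruncated DLE with infinitely many cojumps. Case (b) gives the exact rate for the tail DLE of BNW.

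### 3.4. Price jumps of infinite variation

Let $1\le r\le4/3$. For $U_i\ne0$, let $x_i\in\{1,\frac12,\frac14,\dots\}$ satisfy $x_i/2<|U_i|\wedge1\le x_i$. Define
$$
\hat D^*=\sum_iU_i\,\mathbf 1\big\{|U_i|>n^{\varepsilon-2/\max(8,7r)}\big\}\,\hat\Delta_i^{k(x_i)},\qquad k(x)=\lceil\theta\sqrt n\,x^{r/4}\rceil .
$$

**Proposition 3.2.** *For $1\le r\le4/3$, we have $\hat D^*-D=O_{\mathbb P}(n^{-\kappa(r)+3\varepsilon})$ uniformly over $\mathcal P_r$.*

**Remark 2.** Next to a small jump, the blocks are much shorter than is optimal for a single spot estimate. This increases the error caused by noise, which averages out across jumps. It reduces the error caused by the latent processes, which may be correlated with the jump signs and can accumulate.

### 3.5. Lower bounds

**Proposition 3.3.** *We have*
$$\liminf_{n\to\infty}\ \inf_{\tilde D}\ \sup_{\mathbb P\in\mathcal P_r}\mathbb P\big(|\tilde D-D|>d_n\big)>0,$$
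*with the infimum over all estimators, in each of these cases:*

*(i) $0\le r<2$ and $d_n=\omega n^{-1/8}$, for sufficiently small $\omega>0$;*

*(ii) $1\le r<2$ and $d_n=n^{-(2-r)/8-\varepsilon}$, for any $\varepsilon>0$;*

*(iii) $1\le r\le4/3$ and $d_n=n^{-(2-r)/(7r)-\varepsilon}$, for any $\varepsilon>0$.*

*The bounds already hold for i.i.d. standard normal noise.*

Together, the three propositions give the following result.

**Corollary 3.4.** *The minimax rate for $D$ over $\mathcal P_r$ is exactly $n^{-1/8}$ for $r<1$, and is polynomially slower for every $r>1$. For $r\le4/3$, its exponent is $\kappa(r)$ in (1).*

**Remark 3.** Part (ii) hides small jumps in a Brownian component, an idea used for integrated volatility by Jacod and Reiß (2014). In part (iii), the two competing models remain indistinguishable even if every price jump is revealed. They have exactly the same law on a coarse grid. Matching laws through the forward equation goes back to Gyöngy (1986). Liu (2026) matches laws on a sampling grid with compensators that react to the price. Our compensators react to the latent volatility and preserve its filtering distribution.

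## 4. Conclusion

The untruncated DLE admits feasible inference from noisy prices at the optimal rate $n^{1/8}$ when $r<1$. Infinite variation slows estimation through two different mechanisms, which exchange dominance at $r=8/7$.

Some questions remain open. We do not know whether the exact rate $n^{1/8}$ is attainable at $(r,q)=(1,2)$, and we have no matching upper bound for $r>4/3$. We also do not claim that the asymptotic variance in Proposition 3.1 is minimal.

## Appendix A. Proofs

Constants $K,K_j$ do not depend on $n$ and may change from line to line. In A.1 and A.3 they are uniform over the model class. We write $\|\cdot\|_j$ for the $L^j$ norm. Bars and tildes denote the operations of Section 3.1, applied to any process.

### A.1. Preliminary estimates

Let $k_*=k_0$ for Proposition 3.1 and $k_*=\lceil\theta n^{3/7}\rceil$ for Proposition 3.2. Every block length used lies in $[k_*,k_0]$, and $nk_*^{-p/2}\to0$.

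We first bound the noise. Put $e_l=\mathbb E[\epsilon_l\mathbf 1\{|\epsilon_l|>\sqrt{k_*}\}]$ and replace $\epsilon_l$ by
$$\epsilon_l\mathbf 1\{|\epsilon_l|\le\sqrt{k_*}\}+\operatorname{sgn}(e_l)\sqrt{k_*}\,\xi_l,$$
with independent Bernoulli variables $\xi_l$ of mean $|e_l|/\sqrt{k_*}$. The sample changes with probability $O(nk_*^{-p/2})$. The new noise is centered, $R$-dependent, bounded by $2\sqrt{k_*}$, and uniformly $o(1)$-close to the old noise in $L^2$. We work with it from now on. By Rosenthal's inequality, its block means have $L^j$ norm at most $K_jk^{-1/2}$ for every $j$.

Let $\mathcal G_l=\mathcal F_{l/n}\vee\sigma(\epsilon_j:j\le l-R)$. A statistic built from blocks inside $(l,l']$ is $\mathcal G_{l'}$-measurable, and its noise is independent of $\mathcal G_l\vee\mathcal F$. *The moment bounds below for such statistics also hold conditionally on $\mathcal G_l$.*

We can write $\bar X^k_l=\int g\,dX$ and $\tilde X^k_l=\int\tilde g\,dX$ with deterministic weights in $[0,1]$. Here $\int g=k/n$, and $\tilde g=1$ on the support of $g$. The weight $g_i$ of $U_i$ is supported in $I_i=(t_{i-1},t_{i+1}]$, and $\sum_ig_i=1$ away from the boundary.

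For $s\in(0,1]$, decompose $X=X_0+B^s+C+L^s+J^s$. Here $C=\int\sigma\,dW$, the martingale $L^s$ contains the compensated jumps with $\gamma\le s$, and $J^s$ is the sum of the jumps with $\gamma>s$. Assumption 2 gives
$$
|dB^s/dt|\le Ks^{1-\bar r},\qquad d\langle L^s\rangle/dt\le Ks^{2-\bar r},\qquad\lambda(\gamma>s)\le Ks^{-r}.\tag{3}
$$
Put $X^s=X-J^s$. If $k^{-1/2}\le Ks$, then $k/n\le Ks^2$, and the Burkholder and Kunita inequalities give
$$
\|\bar X^s\|_j+\|\tilde X^s\|_j+\|\bar\epsilon\|_j+\|\tilde\epsilon\|_j\le K_js\quad\text{for all }j.\tag{4}
$$
Thus these variables exceed a fixed multiple of $n^\varepsilon s$ with probability smaller than any power of $n$.

**Lemma A.1.** *Let $h=k/n$ and $s=k^{-1/2}$, and let $\tau$ be either endpoint of the time window of $\hat c^k_l$. Then $\hat c^k_l-c_\tau=S+N+\mathcal R$, where $\mathbb E[N|\mathcal F]=0$ and*
$$
\|S\|_2\le Kh^{1/4},\qquad\|N\|_j\le K_jh^{1/4}n/k^2,\qquad\|\mathcal R\|_1\le K\big(n^{2\varepsilon}s^{2-\bar r}+h^{1/4}s^{1-\bar r/2}\big).
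$$

*Proof.* Let $Q(F,G)=(mh)^{-1}\sum_j\bar F_{l+jk}\tilde G_{l+jk}$, with $j$ as in (2). Both $1/m$ and the window length $H=w/n$ are of order $\sqrt h$.

Compare a summand of (2) with the untruncated summand for $X^s+\epsilon$. Outside the exceptional event following (4), they agree unless $J^s$ jumps in their support. In that case they differ by at most $2n^{2\varepsilon}s^2$. Such a jump has probability at most $Khs^{-r}$. Hence
$$\|\hat c_l^k-Q(X^s+\epsilon,X^s+\epsilon)\|_1\le Kn^{2\varepsilon}s^{2-\bar r}.$$

Set $N=Q(X^s,\epsilon)+Q(\epsilon,X^s)+Q(\epsilon,\epsilon)$. Given $\mathcal F$, its summands are centered and 3-dependent. By (4) and Burkholder's inequality, $\|N\|_j\le K_js^2/(h\sqrt m)$, as claimed.

In $Q(X^s,X^s)$, the terms involving $B^s$ and the term $Q(L^s,L^s)$ have $L^1$ norm at most $Ks^{2-\bar r}$. This follows from (3) and $\sqrt h\le Ks$.

Since $[C,L^s]=0$, Itô's product formula shows that $\bar C\tilde L^s$ and $\bar L^s\tilde C$ are martingale increments over their supports. Their second moments are at most $Kh^2s^{2-\bar r}$. Splitting $j$ into residue classes modulo four bounds their contribution in $L^2$ by $Km^{-1/2}s^{1-\bar r/2}$.

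Finally, put $S=Q(C,C)-c_\tau$. Let $\bar g$ be the sum of the $m$ weights $g$, divided by $mh$. It is a probability density on the window, and
$$
S=\Big(Q(C,C)-\int\bar g\,c\,dt\Big)+\int\bar g(t)(c_t-c_\tau)\,dt.\tag{5}
$$
The same martingale argument bounds the first term in $L^2$ by $Km^{-1/2}$. The second is bounded in $L^2$ by $K\sqrt H$. ∎

**Lemma A.2.** *For $n^{-1/4}\le s\le1$ and $u=n^\varepsilon s$,*
$$
\sum_iU_i\mathbf 1\{|U_i|>u\}\Delta_ic-D=O_{\mathbb P}\big(n^\varepsilon(s^{1-\iota}+s^{2-\bar r})+n^{-1/5}\big).
$$

*Proof.* Let $T$ range over the times of the atoms of $\mu$ with $\gamma>s$, and let $\gamma_T$ be the corresponding value of $\gamma$. By (4), with probability tending to one,
$$\Big|U_i-\sum_Tg_i(T)\Delta X_T\Big|\le u\quad\text{for all }i.$$
On this event, $U_i\mathbf 1\{|U_i|>u\}$ vanishes if $I_i$ contains no $T$. Otherwise it is within $2u$ of $\sum_Tg_i(T)\Delta X_T$. So the sum in the lemma differs from $\sum_T\Delta X_T\Delta c_T\sum_ig_i(T)$ by at most
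$$
\sum_T\sum_{i:T\in I_i}\big(2u|\Delta c_T|+(2u+\gamma_T)|\Delta_ic-\Delta c_T|\big).
$$
Now $\Delta_ic-\Delta c_T=(c_{t_{i+1}}-c_T)+(c_{T-}-c_{t_{i-1}})$. Condition on $\mathcal F_T$ for the first increment and use the compensation formula for the second. The expectation of the last display is then at most
$$Ku\int_{\gamma>s}\tilde\gamma\,d\lambda+K\sqrt{h_0}\int_{\gamma>s}(u+\gamma)\,d\lambda\le Kn^\varepsilon(s^{1-\iota}+s^{2-\bar r}),$$
by Hölder's inequality. The same inequality bounds the omitted small jumps in $L^1$ by $\int_{\gamma\le s}\gamma\tilde\gamma\,d\lambda\le Ks^{1-\iota}$. Jumps near the boundary contribute $O(n^{-1/5})$ in $L^1$. ∎

### A.2. Proof of Proposition 3.1

Here $k=k_0$. By Lemma A.1 and the conditions on $\varepsilon$,
$$\|\hat c_l-c_\tau\|_1\le Kn^{-1/8},\qquad\|\mathcal R\|_1=o(n^{-1/8}).\tag{6}$$

*Step 1: Windows next to a large jump.* Fix $\rho>0$. Let $\mathcal T_\rho$ be the finite set of times of atoms of $\mu$ with $\gamma>\rho$. In Steps 1 and 2 we condition on these atoms. Then $\mathbf W$ remains a Brownian motion and the rest of $\mu$ remains Poisson. So Lemma A.1 applies on windows that avoid $\mathcal T_\rho$.

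Take any sequence of windows lying on one side of $T\in\mathcal T_\rho$ and shrinking to $T$. Write $T^*=T$ for the right side and $T^*=T-$ for the left. We claim that
$$
n^{1/8}(\hat c-c_\tau)=(c_{T^*},\sigma_{T^*},1,\tilde\sigma_{T^*})\cdot Z_n+o_{L^1}(1),\tag{7}
$$
where
$$
Z_n=n^{1/8}\Big(Q(W,W)-1,\ Q(W,\epsilon)+Q(\epsilon,W),\ Q(\epsilon,\epsilon),\ \int\bar g(t)(\mathbf W_t-\mathbf W_\tau)\,dt\Big).
$$

Let $\tau_0$ be the left endpoint of the window. The oscillations of $\sigma$ and $\tilde\sigma$ on the window tend to zero in every $L^j$. Replace $C$ in the martingale term of (5), and $X^s$ in $N$, by $\sigma_{\tau_0}W$. Each centered summand changes by $o_{L^2}(h)$, so the total change is $o_{L^2}(m^{-1/2})$.

Uniformly over the window, we also have
$$c_t-c_\tau=\tilde\sigma_{\tau_0}\cdot(\mathbf W_t-\mathbf W_\tau)+o_{L^1}(\sqrt H).$$
Indeed, $A$ contributes $O(H^\alpha)$. For every $\rho'\in(0,1)$, the jump part has $L^1$ norm at most
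$$\Big(H\int_{\tilde\gamma\le\rho'}\tilde\gamma^2d\lambda\Big)^{1/2}+K_\rho H/\rho'.$$
The coefficients at $\tau_0$ converge to those at $T^*$, which proves (7).

*Step 2: The limit of $Z_n$.* The vector $Z_n$ is a normalized sum of centered, finitely dependent variables with bounded moments. Its five coordinates are uncorrelated. This follows from the independence and centering of the noise, and from parity in $\mathbf W$.

The variables $h^{-1/2}\bar W_{l+jk}$ form a 1-dependent Gaussian sequence with limiting autocovariances $2/3$ and $1/6$. Hence
$$
m\operatorname{Var}Q(W,W)\to\frac1\pi\int_{-\pi}^\pi(1+2\cos y)^2\Big(\frac23+\frac13\cos y\Big)^2dy=\frac{44}9.
$$
Let $e_j$ now denote the noise block means, so that $\operatorname{Var}(e_j)/h\to\eta_T^2/\theta^2$. Up to boundary terms, the next two forms are
$$
\frac2{mh}\sum_je_j\big(\bar W_{l+(j-1)k}-\bar W_{l+(j+2)k}\big),\qquad \frac2{mh}\sum_je_j(e_{j+1}-e_{j+2}).
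$$
Their variances times $m$ tend to $16\eta_T^2/(3\theta^2)$ and $8\eta_T^4/\theta^4$. Each coordinate of the last integral in $Z_n$ has variance asymptotic to $H/3$.

Since $n^{1/4}/m\to\sqrt\theta/\vartheta$ and $n^{1/4}H\to\vartheta\sqrt\theta$, the central limit theorem for finitely dependent arrays applies to $Z_n$, and the variance associated with (7) is $\Phi_{T^*}$. Vectors from disjoint windows are independent. Shifting a window by one block changes $Z_n$ by $o_{L^2}(1)$.

The convergence is stable. A bounded $\mathcal F$-measurable multiplier may be replaced by its conditional expectation given $\mathbf W$ and the atoms. This can be approximated in $L^1$ by functions of the Brownian increments outside fixed neighborhoods of $\mathcal T_\rho$. Such functions are eventually independent of $Z_n$.

*Step 3: Summation over jumps.* Call $i$ large if $I_i$ meets $\mathcal T_\rho$, and small otherwise. For indices within a bounded number of blocks of $T\in\mathcal T_\rho$,
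$$U_i=g_i(T)\Delta X_T+O_{\mathbb P}(n^{-1/4}).\tag{8}$$

In case (a), Lemma A.2 with $s=n^{-1/4}$ gives
$$\hat D(0)-D=\sum_i\psi_i(\hat\Delta_i-\Delta_ic)+o_{\mathbb P}(n^{-1/8}).$$
By (7), (8) and $\sum_ig_i(T)=1$, the contribution of the large indices, times $n^{1/8}$, converges stably to a centered mixed normal. Its variance is $\sum_{T\in\mathcal T_\rho}(\Delta X_T)^2(\Phi_{T-}+\Phi_T)$.

As $r\le1$, subtracting all jumps from $X$ leaves a continuous process with bounded drift. With probability tending to one, all its noisy pre-averaged returns are below half the threshold. On that event, for small $i$,
$$|\psi_i|\le2G_i,\qquad G_i=\int_{I_i}\int_{\gamma\le\rho}\gamma\,d\mu .$$
Condition at $t_{i+1}$ for the right window and at $t_{i-1}$ for the left window. Then (6) yields
$$
n^{1/8}\,\mathbb E\sum_iG_i|\hat\Delta_i-\Delta_ic|+\mathbb E\sum_iG_i(\hat s_{i-}+\hat s_{i+})\le K\int_{\gamma\le\rho}\gamma\,d\lambda,\tag{9}
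$$
with $K$ independent of $\rho$. Letting $\rho\to0$ proves the limit theorem. Taking $\rho=\Lambda$ proves the uniform bound, without using Assumption 4.

In case (b), fix $\rho<a/2$. On shrinking intervals that avoid $\mathcal T_\rho$, the maximal oscillation of $X$ is asymptotically at most $\rho$. The noise block means tend to zero uniformly. Together with (8), this shows that with probability tending to one, $\psi_i=0$ unless $I_i$ contains a jump with $|\Delta X_T|>a$. For those indices,
$$\psi_i=g_i(T)\Delta X_T+O_{\mathbb P}(n^{\varepsilon-1/4}),\qquad\Delta_ic=\Delta c_T+O_{\mathbb P}(n^{-1/4}).$$
Steps 1 and 2 now give the limit theorem.

*Step 4: The variance estimator.* Steps 1 and 2 hold along every admissible sequence of windows. They therefore hold uniformly over the $2M$ windows in $\hat s_{i\pm}$ for a large index $i$. Apply (7) to each pair of windows, with $\tau$ their common endpoint.

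For a fixed coefficient vector in (7), the $M$ absolute differences are independent and bounded in $L^2$, so they obey the law of large numbers. Their average is Lipschitz in that vector with a tight Lipschitz constant, so the conclusion extends to random coefficients. Since $\mathbb E|N(0,2\Phi)|=2\sqrt{\Phi/\pi}$, we get $\hat s_{i-}^2\to\Phi_{T-}$ and $\hat s_{i+}^2\to\Phi_T$.

The two weights $g_i(T)$ are nonnegative and sum to one. Hence each retained jump contributes $(\Delta X_T)^2(\Phi_{T-}+\Phi_T)$ to the limit of $\hat{\mathcal V}(a)$. This settles case (b). In case (a), (9) controls the $\ell^1$ norm of the remaining $\phi_i$. The quadratic form defining $\hat{\mathcal V}$ is continuous on $\ell^1$, so we can again let $\rho\to0$. ∎

### A.3. Proof of Proposition 3.2

Put $s=n^{-2/\max(8,7r)}$ and $u=n^\varepsilon s$, so that $s^{1-r/2}=n^{-\kappa(r)}$. By Lemma A.2 with $q=2$, only the spot estimation errors remain to be bounded.

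For dyadic $x\in(u,1]$, let $\psi_{i,x}=U_i\mathbf 1\{|U_i|>u,\ x_i=x\}$. Then
$$
\mathbb E\big[|\psi_{i,x}|^j\,\big|\,\mathcal G_{(i-1)k_0}\big]\le Kh_0x^{j-r},\qquad j=1,2.\tag{10}
$$
For $x=1$, this follows from the conditional bound $\mathbb EU_i^2\le Kh_0$. For $x<1$, use (3) at level $x$ to bound the probability that $|U_i|>x/2$. A jump of $J^x$ in $I_i$, or $|\bar L^x|>x/6$, has probability at most $Kh_0x^{-r}$. The drift is $o(x)$. The event $|\bar C+\bar\epsilon|>x/6$ has probability smaller than any power of $n$.

Set $e_x=n^{-1/8}x^{r/16}$. Since $s\ge n^{-2/(7r)}$,
$$e_x\le x^{r/2}\qquad\text{for }x\in[s,1].\tag{11}$$
For $k=k(x)$ we have $h^{1/4}\asymp e_x$ and $H\le Ke_x^2\le Kx^r$. Also $k^{-(2-r)/2}\le Kh^{1/4}$, because $k\ge\theta n^{3/7}$ and $r\le4/3$. For the window on either side of $I_i$, Lemma A.1 therefore gives
$$\|S_i+\mathcal R_i\|_1\le Kn^{2\varepsilon}e_x,\qquad\|N_i\|_j\le K_je_xx^{-r/2}.$$
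Successive conditioning and (10) yield
$$\mathbb E\sum_i|\psi_{i,x}(S_i+\mathcal R_i)|\le Kn^{2\varepsilon}e_xx^{1-r}.$$

Given $\mathcal F$, the variables $\psi_{i,x}$ and $N_i$ are independent, so their product is centered. These products are conditionally independent when $|i-i'|h_0>KH$. We may bound $|N_i|$ by $n^\varepsilon e_xx^{-r/2}$ at a cost smaller than any power of $n$. Use (10) with $j=2$ when $|i-i'|\le1$, and twice with $j=1$ otherwise. This gives
$$
\mathbb E\Big(\sum_i\psi_{i,x}N_i\Big)^2\le Kn^{2\varepsilon}e_x^2x^{-r}\big(x^{2-r}+Hx^{2-2r}\big)\le Kn^{2\varepsilon}e_x^2x^{2-2r}.
$$

Each level thus contributes at most $Kn^{2\varepsilon}e_xx^{1-r}$ in $L^1$. The function $e_xx^{1-r}$ is monotone in $x$. It equals $n^{-1/8}$ at $x=1$, and by (11) it is at most $n^{-\kappa(r)}$ at $x=s$. There are $O(\log n)$ levels, which completes the proof. ∎

### A.4. Proof of Proposition 3.3 (i) and (ii)

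Auxiliary notation is reset for the lower bounds. The noise is i.i.d. $N(0,1)$, and $W,B$ are independent Brownian motions. All models have $X_0=V_0=0$ and
$$c=\Gamma(V),\qquad\Gamma(y)=2+\tanh y,$$
where $V$ is $B$ plus a compound Poisson process. Jumps occur at a rate $N$ and satisfy $|\Delta X|\le x\le1$ and $|\Delta V|\le v\le1$, with $Nx^r\le1$ and $Nv^2\le1$. The price drift is bounded by one. Itô's formula and a rotation of $(W,B)$ show that such models belong to $\mathcal P_r$.

By the two-point argument, it suffices to find models $\mathbb P^0,\mathbb P^1$ with
$$
\mathbb P^0(|D|\le d_n)\to1,\qquad\liminf_n\big[\mathbb P^1(|D|>3d_n)-\mathrm{TV}\big]>0.\tag{12}
$$
Here TV is the total variation distance between the two laws of $Y$.

**Lemma A.3.** *Let $\xi$ be standard normal. Let the vectors $\mathbf m,\mathbf e$, the smooth covariance family $\Sigma(\beta)$ and the function $G$ be random, with $|G|\le1$. Suppose that for $|\beta|\le1$ and $j\ge1$,*
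$$\mathbf e^\top\Sigma^{-1}\mathbf e\le K,\qquad\|\Sigma^{-1/2}\Sigma^{(j)}\Sigma^{-1/2}\|_{HS}\le K_j.$$
*Then*
$$(\alpha,\beta)\mapsto\mathbb E\Big[e^{\beta\xi-\beta^2/2}\int G\,dN(\mathbf m+\alpha\mathbf e,\Sigma(\beta))\Big]$$
*is smooth near zero. Its derivatives at zero have bounds that do not depend on the dimension.*

*Proof.* The Gaussian density satisfies $\partial_\alpha\varphi=-\mathbf e\cdot\nabla\varphi$ and $\partial_\beta\varphi=\frac12\Sigma':\nabla^2\varphi$. After standardization, each derivative is a finite sum of terms $\mathbf T:\nabla^d\varphi$. Here $\mathbf T$ is a tensor product of the standardized $\mathbf e$ and $\Sigma^{(j)}$. By orthogonality of Hermite polynomials, such a term has $L^1$ norm at most $\sqrt{d!}\,\|\mathbf T\|_{HS}$. Leibniz's rule finishes the proof. ∎

In (i) and (ii), the null model is $X=\int\sqrt{\Gamma(V)}\,dW+L^X$ and $V=B+L^V$, where $(L^X,L^V)$ is an independent compound Poisson process. Take $|G|\le1$. Let $F_t(z,y)$ be the null expectation of $G(Y)$ when the observations up to $t$ are fixed and $(X_t,V_t)=(z,y)$. We claim that
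$$|\partial_z^i\partial_y^jF_t|\le K_{ij}\,n^{i/4+j/8}.\tag{13}$$

Index vectors by the observation times after $t$. Put $\mathbf 1_s=(\mathbf 1\{l/n\ge s\})_l$ and $M[\phi]=\int_t^1\phi(s)\mathbf 1_s\mathbf 1_s^\top ds$. Given $B$ and the jumps, the future observations are Gaussian with covariance $I+M[\Gamma(V)]\succeq I+M[1]$.

The vector $\mathbf 1_s$ differs from $\sqrt n\int_s^{s+n^{-1/2}}\mathbf 1_{s'}ds'$ by a vector of squared norm at most $\sqrt n+1$. Cauchy–Schwarz therefore gives
$$\mathbf 1_s^\top(I+M[1])^{-1}\mathbf 1_s\le K\sqrt n.\tag{14}$$

Shift $(z,y)$ by $(\alpha n^{-1/4},\beta n^{-1/8})$, and let $\chi_s=(1-n^{1/4}(s-t))_+$. The Cameron–Martin formula absorbs $\beta n^{-1/8}(1-\chi)$ into $B$, with density $e^{\beta\xi-\beta^2/2}$. We are left with
$$\mathbf e=n^{-1/4}\mathbf 1_t,\qquad\Sigma(\beta)=I+M[\Gamma(V+\beta n^{-1/8}\chi)].$$
For $M_*=M[\mathbf 1_{[t,t+n^{-1/4}]}]$, we have $\pm\Sigma^{(j)}\preceq K_jn^{-1/8}M_*$. The matrix $\Sigma^{-1/2}M_*\Sigma^{-1/2}$ has operator norm at most one and, by (14), trace at most $Kn^{1/4}$. Its Hilbert–Schmidt norm is thus at most $Kn^{1/8}$. Since $\pm S\preceq S'$ implies $\|S\|_{HS}\le\|S'\|_{HS}$, Lemma A.3 proves (13).

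Let $\mathcal A^0,\mathcal A^1$ be the generators of $(X,V)$ in the two models. Between observation times, $F$ solves the backward equation for $\mathcal A^0$. Its updates at observation times are centered in both models. Itô's formula gives
$$
\mathbb E^1G(Y)-\mathbb E^0G(Y)=\int_0^1\mathbb E^1\big[(\mathcal A^1-\mathcal A^0)F_t(X_t,V_t)\big]dt.\tag{15}
$$

*Part (i).* Let $L^X$ be a standard Poisson process. Take $L^V=0$ under $\mathbb P^0$ and $L^V=vL^X$ under $\mathbb P^1$. By (13) and (15), $\mathrm{TV}\le Kvn^{1/8}$.

Under $\mathbb P^0$ we have $D=0$. Under $\mathbb P^1$ we have $D\ge v\Gamma'(2)$ on $\{L^X_1=1,\ \sup_{t\le1}|B_t|\le1\}$, an event of fixed positive probability. Taking $v$ to be a small multiple of $n^{-1/8}$ proves (12).

*Part (ii).* Let $x=n^{-1/4-\varepsilon}$, $N=x^{-r}$ and $v=x^{r/2}\le x^{1/2}$. Let $\xi_1,\xi_2$ be independent and uniform on $[-1,1]$. For a fixed integer $d$, choose a polynomial $g$, bounded by one on $[-1,1]$, with
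$$m_g=\mathbb E[\xi_1g(\xi_1)]>0,\qquad\mathbb E[\xi_1^jg(\xi_1)]=0\quad(j=0,2,3,\dots,d).$$

Under $\mathbb P^0$, jumps $(x\xi_1,v\xi_2)$ occur at rate $N$. Under $\mathbb P^1$, reweight their law by $1+g(\xi_1)g(\xi_2)$. Also replace the continuous part of $X$ by
$$\int\sqrt{\Gamma(V)-\varrho^2}\,dW-\varrho B,\qquad\varrho=Nxv\,m_g^2=m_g^2x^{1-r/2}.$$
Then
$$(\mathcal A^1-\mathcal A^0)F=N\,\mathbb E[g(\xi_1)g(\xi_2)F(z+x\xi_1,y+v\xi_2)]-\varrho\,\partial_z\partial_yF.$$
The Taylor terms through order $d$ cancel. By (13) and (15),
$$\mathrm{TV}\le K_dN(xn^{1/4}+vn^{1/8})^{d+1},$$
which tends to zero when $d$ is large enough.

Compensating the jumps shows that $D=O_{\mathbb P}(x)$ under $\mathbb P^0$, and $D=\varrho\int_0^1\Gamma'(V_t)\,dt+O_{\mathbb P}(x)$ under $\mathbb P^1$. Now $\sup_t|V_t|$ is tight, $\Gamma'>0$, and $x\ll d_n\ll\varrho$. This proves (12). ∎

### A.5. Proof of Proposition 3.3 (iii)

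Set
$$N=\lceil n^{2/7}\log n\rceil,\qquad v=N^{-1/2},\qquad h=v^4,\qquad x=N^{-1/r}.$$
Then $nv^7\to0$ and $nh\to\infty$. Since $r\le4/3$, we have $x^2\le v^3$. We may assume $\varepsilon<1/8$, so that $x\ll d_n\ll x/v$.

Let $V$ be $B$ plus jumps that occur at rate $N$ and are uniform on $[-v,v]$. Write $X=Z+J$, where $Z$ is continuous and $J$ jumps by $\pm x$ whenever $V$ jumps. Under $\mathbb P^0$, let $Z=\int\sqrt{\Gamma(V)}\,dW$ and let the signs be independent and fair. Then $\mathbb E^0D^2\le x^2$, which gives the first half of (12).

Call the intervals $(ih,(i+1)h]$ cells. Define the skeleton
$$\mathcal S_i=\big((Z_{jh})_{j\le i},\ (J_t)_{t\le ih},\ (V_{j/N})_{j/N\le ih}\big).$$
We construct $\mathbb P^1$ with the same skeleton law. We then show that $Y$ adds asymptotically no information to the skeleton.

*Step 1: The filter.* Let $\tau$ be the last multiple of $1/N$ not exceeding $ih$. Call cell $i$ eligible if $ih-\tau\ge1/(2N)$. For such a cell, let $f$ be the $\mathbb P^0$-conditional density of $V_{ih}$ given $\mathcal S_i$. Then $f$ is smooth, and for all $d$,
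$$\mathbb E^0\!\int|f^{(d)}|\le K_dv^{-d},\qquad\mathbb E^0\!\int|y-V_\tau|f(y)\,dy\le Kv.\tag{16}$$

The second bound is immediate. For the first, consider $\mathbb E^0G(\mathcal S_i,V_{ih}+\beta\sqrt{ih-\tau})$ with $|G|\le1$. Absorb the shift by adding to $B$ a linear function on $[\tau,ih]$, of Cameron–Martin norm $|\beta|$. Given $V$, this changes the variances of at most $N$ independent Gaussian increments of $Z$. Their relative derivatives in $\beta$ are $O(v)$. Since $Nv^2=1$, Lemma A.3 applies, and duality gives (16).

By Markov's inequality, there are constants $K_1$ and $\omega\in(0,1/2]$ such that, with probability at least $1/2$,
$$\|f^{(d)}\|_\infty\le K_1v^{-1-d}\quad(d=0,1,2),\qquad f\ge(K_1v)^{-1}\ \text{ on }I.\tag{17}$$
Here $I=[y^*-\omega v,y^*+\omega v]$ is an $\mathcal S_i$-measurable interval with $|y^*-V_\tau|\le K_1v$. To find $I$, note that half the mass of $f$ lies within $O(v)$ of $V_\tau$, and use the bound on $f'$. Call an eligible cell active when these properties hold.

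In an active cell, restart time, $B$ and $Z$ at zero. Let $T$ be the first jump time. Under $\mathbb P^0$, given $\mathcal S_i$ and $T>t$, the pair $(V_t,Z_t)$ has density
$$q_t(y,z)=\mathbb E[f(y-B_t)\varphi_S(z)],\qquad S=\int_0^t\Gamma(y-B_t+B_s)\,ds,$$
where $\varphi_S$ is the $N(0,S)$ density.

Put $z_t=\sqrt t\,v^{-1/4}$, and let $y\in I$ and $|z|\le2z_t$. Then
$$\Big|\log\frac{\varphi_S(z)}{\varphi_{t\Gamma(y)}(z)}\Big|\le Kv^{-1/2}\sup_{s\le h}|B_s|,\qquad|\partial_y\log\varphi_S(z)|\le Kv^{-1/2}.$$
The supremum has Gaussian tails on the scale $v^2$. With (17), we obtain
$$
\frac{q_t}{\varphi_{t\Gamma(y)}}=f+O(1),\qquad\frac{\partial_yq_t}{\varphi_{t\Gamma(y)}}=f'+O(v^{-3/2}),\qquad\frac{\partial_yq_t}{q_t}=\frac{f'}f+O(v^{-1/2}).\tag{18}
$$

*Step 2: The alternative.* Let $0\le\chi\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. For a small constant $\omega'>0$, define
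$$
\rho^0(y)=\omega'\frac xv\chi\Big(\frac{y-y^*}{\omega v}\Big),\qquad a^0=\frac{(\rho^0f)'}f,\qquad\chi_t(z)=\chi\Big(\frac z{2z_t}\Big)\mathbf 1\{t\ge h^2\}.
$$
By (17), $|a^0|\le K\omega'xN$, and $a^0$ has Lipschitz constant at most $KxN/v$. Put
$$
\rho_t=\chi_t\rho^0,\qquad a_t=\frac{\partial_y(\rho_tq_t)}{q_t}=\chi_t\big(a^0+O(xNv^{1/2})\big),\tag{19}
$$
where the last equality follows from (18). Both functions vanish for $y\notin I$.

Under $\mathbb P^1$, keep $V$ unchanged. In an active cell, up to time $T$, let
$$dZ_t=a_t\,dt+\rho_t\,dB_t+\sqrt{\Gamma(V_t)-\rho_t^2}\,dW_t,$$
with coefficients evaluated at $(V_t,Z_t)$. If $T\le h$, give the sign of $\Delta J_T$ the conditional mean
$$\zeta=-\frac{a_T(V_{T-},Z_T)}{\omega xN}\mathbf 1\{V_T\in I\}.$$
At all other times use the null dynamics. For small $\omega'$ and large $n$, we have $|\zeta|\le1/2$.

A jump from any point of $I$ lands in $I$ with probability $\omega$, and is then uniform on $I$. Hence the compensator of $J$ cancels the drift of $Z$. So $X$ is a martingale with spot variance $\Gamma(V)$, and $\mathbb P^1\in\mathcal P_r$.

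*Step 3: The skeleton laws agree.* We show by induction that $(\mathcal S_i,V_{ih})$ has the same law in both models. Only active cells need an argument. Before $T$, the generators differ on a test function $G$ by
$$a_t\partial_zG+\rho_t\partial_y\partial_zG=q_t^{-1}\partial_y(\rho_tq_t\partial_zG).$$
This integrates to zero against $q_t$, so $q_t$ solves both forward equations. On $[h^2,h]$, the coefficients are continuous in time and smooth with bounded derivatives in space. Duality with the backward equation gives uniqueness. Therefore $(V_t,Z_t)$ has conditional density $q_t$ under $\mathbb P^1$ as well.

The jump of $V$ is independent of the past, so $(T,V_T,Z_T)$ has its null law. Moreover, for bounded $G$,
$$
\mathbb E^1[\zeta\,G(V_T,Z_T)\mid\mathcal S_i,T]=-\frac1{2v\omega xN}\int\Big(\int a_Tq_T\,dy\Big)\Big(\int_IG(y',z)\,dy'\Big)dz=0.
$$
The sign is thus fair given $(\mathcal S_i,T,V_T,Z_T)$. After $T$ the dynamics agree, which completes the induction.

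*Step 4: Separation.* Given $\mathcal S_i$, an active cell contributes to $\mathbb E^1D$ the amount
$$\int_0^he^{-Nt}\iint a_tq_t\Gamma\,dy\,dz\,dt=-\int_0^he^{-Nt}\iint\rho_tq_t\Gamma'\,dy\,dz\,dt\le0.$$
Other cells contribute zero. Since $\mathbb EV_\tau^2\le2$, each eligible cell is active with $|V_\tau|\le3$ with probability at least $1/4$. By (17) and (18), its contribution is then at most $-hx/(Kv)$. Hence $\mathbb E^1D\le-x/(Kv)$.

Also, $|D|$ is at most $xv$ times the number of jumps, so $\mathbb E^1D^2\le K(x/v)^2$. The Paley–Zygmund inequality gives $\liminf\mathbb P^1(|D|>3d_n)>0$. It remains to show that $\mathrm{TV}\to0$.

*Step 5: An entropy bound within a cell.* Define $\mathbb P^2$ like $\mathbb P^1$, but project the argument $z$ of $\rho_t$ and $a_t$ onto $[-z_t,z_t]$. The two models coincide pathwise unless $|Z_t|>z_t$ for some $t\in[h^2,h]$ in some cell. By Burkholder's inequality on dyadic time intervals, this has probability at most $K_dh^{-1}v^{d/4}\log n$ for every $d$. We may therefore use $\mathbb P^2$ in place of $\mathbb P^1$.

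Fix an active cell and condition on the entire past at its start. Let $\mathcal E$ consist of $B_h$, $Z_h$, and the jump times, sizes and signs in the cell. For a process $F$, write $F^\circ_t=F_t-(t/h)F_h$.

Under $\mathbb P^2$, the coefficient of $dB$ is $\rho_t=\rho^0(V_t)\mathbf 1\{h^2\le t<T\}$, which depends only on $V$. Set $a_t=0$ after $T$, and put
$$\varsigma_t^2=\Gamma(V_t)-\rho_t^2,\qquad\rho_*=\rho^0(V_0),\qquad\varsigma_*^2=\Gamma(V_0)-\rho_*^2.$$
The Lipschitz bound for $\rho^0$ and $\mathbb P(T\le h)\le v^2$ give
$$
\mathbb E\,\frac1h\int_0^h\big[(\rho_t-\rho_*)^2+(\varsigma_t-\varsigma_*)^2\big]dt\le K(x^2+h)\le Kv^3.\tag{20}
$$
With $\widehat W=W+\int(a/\varsigma)\,dt$, started at zero in the cell, we have $Z=\int\rho\,dB+\int\varsigma\,d\widehat W$.

Let $\mathbb Q_1$ be the law under which $\widehat W$ is a Brownian motion independent of $V$, and the first sign has conditional mean
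$$\zeta^0=-\frac{a^0(V_0)}{\omega xN}\mathbf 1\{V_0+\Delta V_T\in I\}.$$
Given $T\in[h^2,h]$, the indicators in $\zeta$ and $\zeta^0$ differ with probability at most $K\mathbb E|B_T|/v\le Kv$. With (19) and the Lipschitz bound for $a^0$, this gives $\mathbb E[(\zeta-\zeta^0)^2|T]\le Kv$. Also $\mathbb P(T<h^2)\le v^6$. Girsanov's theorem, applied conditionally on $V$, now yields
$$\mathrm{KL}(\mathbb P^2|\mathbb Q_1)\le K\big((xN)^2h+v^3\big)\le Kv^3.$$

Next use $(V,\widehat W^\circ,\text{signs},Z_h)$ as coordinates. Obtain $\mathbb Q_2$ from $\mathbb Q_1$ by changing the conditional law of $Z_h$ to $N(\rho_*B_h,\varsigma_*^2h)$. Set $\bar\varsigma=h^{-1}\int_0^h\varsigma\,dt$, $w=\bar\varsigma/\varsigma_*$, $\xi=\widehat W_h/\sqrt h$ and
$$m=\frac1{\varsigma_*\sqrt h}\Big(\int_0^h(\rho-\rho_*)\,dB+\int_0^h(\varsigma-\bar\varsigma)\,d\widehat W\Big).$$
Then $m$ is a function of $(V,\widehat W^\circ)$, and $Z_h=\rho_*B_h+\varsigma_*\sqrt h\,(m+w\xi)$. Therefore
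$$
\log\frac{d\mathbb Q_1}{d\mathbb Q_2}=\Big(\frac{w^2-1}2-\log w\Big)+\frac{m^2}2+\frac{(w^2-1)(\xi^2-1)}2+wm\xi.
$$
Under $\mathbb P^2$, the first two terms have expectation $O(v^3)$ by (20). The last two would be centered if $\widehat W$ were replaced by $W$, because $W_h$ is independent of $(V,W^\circ)$. This replacement changes $\xi$ by at most $Kx$, and changes $m$ by at most $Kxv^{3/2}$ in $L^2$. Their expectations are thus $O(xv^{3/2})=O(v^3)$. We conclude that
$$\mathrm{KL}(\mathbb P^2|\mathbb Q_2)\le Kv^3.\tag{21}$$

*Step 6: Adding the noise.* Evaluate all bridges at the observation times in the cell. Let $C$ be the covariance matrix of the standard bridge, so that $\operatorname{tr}C\le nh^2$. Under $\mathbb Q_2$, the vector $\rho_*B^\circ+\varsigma_*\widehat W^\circ$ has law $N(0,\Gamma(V_0)C)$ and is independent of $\mathcal E$. Under $\mathbb P^2$, its mean squared Euclidean distance from $Z^\circ$ is at most $Knh^2v^3$, by (20).

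We use two inequalities for the quadratic Wasserstein distance $\mathcal W_2$ between laws on Euclidean space:
$$
\mathcal W_2^2\big(P,N(0,\Sigma)\big)\le2\|\Sigma\|_{op}\,\mathrm{KL}\big(P\,|\,N(0,\Sigma)\big),
$$
$$
\mathrm{KL}\big(P*N(0,I)\,|\,P'*N(0,I)\big)\le\tfrac12\mathcal W_2^2(P,P').
$$
The first is the inequality of Talagrand (1996). The second follows from convexity of relative entropy. With (21) and the chain rule for relative entropy, they imply
$$
\mathbb E^2\,\mathrm{KL}\big(\mathcal L(Z^\circ+\epsilon\mid\mathcal E)\,\big|\,N(0,I+\Gamma(V_0)C)\big)\le Knh^2v^3.\tag{22}
$$
The same argument with $a=\rho=0$ covers inactive cells, and all cells under $\mathbb P^0$.

The dynamics in a cell depend on the past only through the earlier variables $\mathcal E$. Given all these variables, the cell paths are therefore independent, with the conditional laws used in (22). The variables $\mathcal E$ determine the skeleton. Together with the vectors $Z^\circ+\epsilon$, the skeleton determines $Y$.

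Replacing these vectors by the Gaussian vectors in (22), in all $h^{-1}$ cells, costs relative entropy at most $Knhv^3=Knv^7$. Next replace each $\Gamma(V_{ih})$ by $\Gamma(V_\tau)$. Since $\mathbb E(V_{ih}-V_\tau)^2\le Kv^2$, the formula for Gaussian relative entropy bounds this second cost by
$$Kh^{-1}v^2(nh^2)^2=K(nv^7)^2.$$
Both costs tend to zero.

After these replacements, $Y$ is generated from the skeleton by a Markov kernel that is the same in both models. Pinsker's inequality and Step 3 give $\mathrm{TV}\to0$. This proves (12). ∎
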